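# Mean-risk polyhedra with integer bounds at most three are universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex lower envelope of the mean-risk function over bounded integer variables. If all upper bounds are at most two, its valid inequalities come from a polymatroid intersection. If the bounds may be 1, 2 or 3, then for suitable variances every rational polytope is affinely isomorphic to a face of the polyhedron of valid inequalities. With such bounds, separation is P-hard even for unit variances. For a common bound $U$ written in binary, testing validity is coNP-complete, and the Strong Exponential Time Hypothesis rules out any running time of $U^{1-\delta}$ times a polynomial.

**Keywords:** Conic integer programming; Submodular functions; Convex envelopes; Universality

## 1. Introduction

Investments are often made in whole lots, and an investor may hold several lots of one asset. When losses are independent, weighing their mean against their standard deviation leads to the problem

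$$\min\{\mu x+\Omega f(x):x\in\mathcal F\},\qquad f(x):=\sqrt{\textstyle\sum_i c_ix_i^2},\tag{1}$$

where $\Omega>0$, the $c_i>0$ are variances, and $\mathcal F\subseteq X:=\{x\in\mathbb Z^n:0\le x\le u\}$ for positive integer bounds $u_i$. The strongest cuts that use only the objective and the bounds are the facets of

$$\mathcal Q_f:=\operatorname{conv}\{(x,z)\in X\times\mathbb R:f(x)\le z\}.$$

For binary variables, Atamtürk and Narayanan [4] describe $\mathcal Q_f$ by extended polymatroid inequalities. The nontrivial facets correspond to permutations, and separation takes one sort. They close by asking to which other functions their results extend. In this paper we keep the formula for $f$ and enlarge its domain. The function remains convex and submodular, and for small bounds it can still be minimized over $X$ by sorting. We show that its facets nevertheless become as complicated as the vertices of an arbitrary polytope.

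Several extensions of [4] are known. Atamtürk and Gómez [2], Atamtürk and Jeon [3], and Kılınç-Karzan et al. [12] add continuous variables or conic constraints, with the discrete variables still binary. Bach [5] convexifies submodular functions of general integer variables in an extended space. Yu and Küçükyavuz [19] describe the hull in the original space for $L^\natural$-convex functions by shifted polymatroid inequalities. They point out that a description for general submodular functions on integer boxes is open. Our results locate an obstruction to an explicit description, already for (1).

Universality theorems are known for three-way transportation polytopes (De Loera and Onn [7]) and for several linear programming relaxations (Průša and Werner [15]). We borrow their preliminary encoding of a linear system. Our setting has no constraints other than bounds, so the system must be stored in the bounds and variances.

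The paper is organized as follows. Section 2 describes a family of faces of the polyhedron of valid inequalities. Section 3 shows that for bounds at most two this polyhedron is the image of a polymatroid intersection, and that it has no 17-gon as a face. Section 4 contains the main result: with bounds at most three and polynomially bounded integer variances, every rational polytope occurs as a face. We deduce that, with such bounds and unit variances, separation is P-hard and the envelope can have $2^{n^{\Omega(1)}}$ pieces along a segment. Section 5 treats large bounds, and Section 6 notes what remains open.

## 2. Preliminaries

Let $\hat f(x):=\min\{z:(x,z)\in\mathcal Q_f\}$ be the convex lower envelope. The polyhedron $\mathcal Q_f$ is described by the bounds and the inequalities $\pi_0+\pi x\le z$ with $(\pi_0,\pi)$ in

$$\Pi_f:=\{(\pi_0,\pi):\pi_0+\pi x\le f(x)\text{ for all }x\in X\}.$$

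The inequalities through the origin form the face $\pi_0=0$ of $\Pi_f$, which we identify with

$$EP_f:=\{\pi\in\mathbb R^n:\pi x\le f(x)\text{ for all }x\in X\}.$$

For binary variables this is the extended polymatroid. In general, $\pi x\le z$ defines a facet of $\mathcal Q_f$ if and only if $\pi$ is a vertex of $EP_f$.

We use the usual unary expansion. Let $E:=\{(i,k):1\le k\le u_i\}$ be the set of *lots*. Lot $(i,k)$ has variance $\tilde c_{ik}:=(2k-1)c_i$ and, for a given $\pi$, *price* $\tilde\pi_{ik}:=\pi_i$. Write $\tilde c(S)$ and $\tilde\pi(S)$ for sums over $S\subseteq E$, and let $g(S):=\sqrt{\tilde c(S)}$.

**Proposition 1.** *$\pi\in EP_f$ if and only if $\tilde\pi(S)\le g(S)$ for all $S\subseteq E$.*

**Proof.** Suppose $S$ contains $x_i$ lots of each variable $i$. Then $\tilde\pi(S)=\pi x$ and $g(S)\ge f(x)$, with equality when these are the first $x_i$ lots. □

**Remark 1.** The same comparison reduces (1) with $\mathcal F=X$ to a 0–1 problem on $E$, which is solved by sorting the $\sum_iu_i$ lots [4,18]. Since $g$ is submodular, it also shows that $f$ is submodular on $X$, that is, $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$.

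**Definition 1.** A *cell decomposition* consists of numbers $0=z_0<z_1<\dots<z_L$ and a partition $K_1,\dots,K_L$ of $E$ such that

$$\tilde c(K_l)=z_l^2-z_{l-1}^2,\qquad l=1,\dots,L.\tag{2}$$

We say that the *cell* $[z_{l-1},z_l]$ holds the lots in $K_l$.

By (2), $g(K_1\cup\dots\cup K_l)=z_l$. Hence the points of $EP_f$ satisfying

$$\tilde\pi(K_l)=z_l-z_{l-1},\qquad l=1,\dots,L,\tag{3}$$

form a face of $EP_f$, possibly empty. To test membership in this face, define the *threshold* of a lot $e$ with positive price as $\tilde c_e/(2\tilde\pi_e)$.

**Proposition 2.** *Let $\pi$ satisfy (3). Suppose that in each cell $[a,b]$ one lot can be set aside so that the other lots have positive prices, of total $w$, and thresholds in $[a+w/2,\,b-w/2]$. Then $\pi\in EP_f$.*

**Proof.** Let the cell $[a,b]$ hold $K$, let $S\subseteq K$ avoid the lot set aside, and put $v=\tilde\pi(S)\le w$. The hypothesis gives $2v(a+v/2)\le\tilde c(S)\le2v(b-v/2)$. Using (2) and (3), we obtain

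$$a^2+\tilde c(S)\ge(a+\tilde\pi(S))^2,$$

$$a^2+\tilde c(K\setminus S)=b^2-\tilde c(S)\ge(b-v)^2=(a+\tilde\pi(K\setminus S))^2.$$

Every subset $T$ of $K$ has the form $S$ or $K\setminus S$. Thus $\tilde\pi(T)\le\sqrt{a^2+\tilde c(T)}-a$.

Now take any $T\subseteq E$ and let $T_l=T\cap(K_1\cup\dots\cup K_l)$. Since $\tilde c(T_{l-1})\le z_{l-1}^2$, concavity of the square root gives

$$\tilde\pi(T\cap K_l)\le\sqrt{z_{l-1}^2+\tilde c(T\cap K_l)}-z_{l-1}\le g(T_l)-g(T_{l-1}).$$

Sum over $l$ and apply Proposition 1. □

## 3. Optimization with bounds at most two

In this section $f$ may be any submodular function on $X$, and $u_i\le2$ for all $i$. We combine Edmonds' polymatroid intersection theory [9] with the doubling device familiar from fractional matchings.

Add an element $0$ to $E$, let $S_x:=\{0\}\cup\{(i,k):k\le x_i\}$, and define

$$R:=\{\rho\in\mathbb R^{E\cup\{0\}}:\rho(S_x)\le f(x)\text{ for all }x\in X\}.$$

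This is a submodular polyhedron on a lattice family. Let $R'$ be its image under the map that swaps the two lots of every variable with $u_i=2$. Let $T\rho:=(\rho_0,\pi)$, where $\pi_i$ is the average of $\rho$ over the lots of variable $i$.

**Theorem 1.** *If $f$ is submodular and all bounds are at most two, then $\Pi_f=T(R\cap R')$. Every two-dimensional face of $\Pi_f$ has at most 16 edges.*

**Proof.** If $(\pi_0,\pi)\in\Pi_f$, then $(\pi_0,\tilde\pi)$ lies in $R$ and is fixed by the swap, so it lies in $R\cap R'$. Conversely, if $\rho\in R\cap R'$, the midpoint of $\rho$ and its swapped copy lies in $R$. This says that $T\rho\in\Pi_f$.

At any point of $R$, the tight sets are closed under union and intersection. Their incidence vectors are therefore spanned by those of a chain of tight sets. The same holds for $R'$. The incidence matrix of two chains is totally unimodular [9,17], so every edge of $R\cap R'$ has a direction with entries in $\{0,\pm1\}$.

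The preimage in $R\cap R'$ of an edge of $\Pi_f$ is a pointed face, whose direction space is spanned by its edge directions. One of these has a nonzero image. Hence every edge of $\Pi_f$ has a direction with entries in $\{0,\pm\frac12,\pm1\}$.

Project a two-dimensional face injectively onto two coordinates. Its edges have slopes in $\{0,\infty,\pm\frac12,\pm1,\pm2\}$, and each slope occurs at most twice. □

Separation for $\mathcal Q_f$ is linear optimization over $\Pi_f$. For bounds at most two it is thus a weighted polymatroid intersection problem.

## 4. Optimization with bounds at most three

We return to the function $f$ of (1). Throughout this section, $P\subseteq\mathbb R^d$ is a nonempty polytope given by rational inequalities, and "polynomial" refers to their encoding length.

We say that a polytope $F$ *represents* $P$ if projection onto the first $d$ coordinates maps $F$ bijectively onto $\sigma P+\tau\mathbf 1$ for some rationals $\sigma>0$ and $\tau$. In particular, $F$ and $P$ are then affinely isomorphic. The first step is standard [7,15].

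**Proposition 3.** *One can construct in polynomial time a 0–1 matrix $A$ without zero columns such that $P_A:=\{y\ge0:Ay=\mathbf 1\}$ represents $P$.*

**Proof.** Translate $P$ along $\mathbf 1$ into the nonnegative orthant, add slack variables, and clear denominators. Multiply the constant terms by a new variable $y_0$, with $y_0=1$. After moving negative terms across and writing the coefficients in binary, each side of each equation is a sum of terms $2^ky_j$.

Introduce variables for the successive doublings and for the partial sums. Apart from $y_0=1$, every equation now sets a variable equal to the sum of at most two other, distinct variables. (A doubling uses a copy of the variable.) All variables are nonnegative and determined by the original ones. They are at most $2^J$ for a polynomially bounded $J$.

Replace $y_0=1$ by $2^Jy_0=1$, using $J$ further doublings. This scales the solutions so that all variables lie in $[0,1]$. Finally, give each variable $y$ a complement $\bar y\ge0$ with $y+\bar y=1$. Rewrite $y=y'+y''$ as $\bar y+y'+y''=1$, and treat shorter sums likewise. □

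We now realize $Ay=\mathbf 1$ through equations (3). Each column of $A$ becomes a chain of variables whose prices determine one another. Two lots of a variable connect it to its neighbors in the chain, and the third can enter a row of $A$. The difficulty is that the thresholds of these lots are locked in the ratio $1:3:5$.

To keep the variances small, we use the following case of the Baker–Feldman bound [6, Theorem 3.1]. There is an absolute constant $\gamma$ such that

$$|a\log3+b\log5|\ge B^{-\gamma}\tag{4}$$

for all $B\ge2$ and all integer pairs $(a,b)\ne(0,0)$ with $|a|,|b|\le B$.

**Theorem 2.** *For every nonempty rational polytope $P$, one can construct in polynomial time bounds $u\in\{1,2,3\}^n$ and positive integer variances $c$, with $\sum_ic_i$ polynomially bounded, such that a face of $EP_f$ represents $P$.*

**Proof.** Let the matrix $A$ of Proposition 3 have $r$ rows and $q$ columns. Note that $P_A\subseteq[0,1]^q$.

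*Levels.* For $a\ge0$, let $\theta_a$ be the unique number $3^a5^{-b}$, with $b$ an integer, in $[1,5)$. Step $a\ge1$ is of one of two kinds:

- It is *up* if $\theta_{a-1}<5/3$. Then $\theta_a=3\theta_{a-1}$, and we put $\rho_a:=5\theta_{a-1}$.
- It is *down* otherwise. Then $\theta_a=3\theta_{a-1}/5$, and we put $\rho_a:=\theta_{a-1}/5$.

Step 1 is up, and each up step is followed by at least one and at most three down steps. Let $m\le4r$ be the $r$th up step. We index the rows of $A$ by the up steps $a\le m$.

The *levels* are the numbers $\theta_0,\dots,\theta_m$, the numbers $\rho_1,\dots,\rho_m$, and $3\rho_a$ for each up step $a\le m$. They lie in $[1/3,25)$.

The levels are distinct. Indeed, those in which 3 has exponent $a$ are $\theta_a$, then $\rho_{a+1}=5^{\pm1}\theta_a$ if $a<m$, and $3\rho_a=5\theta_a$ if step $a$ is up. In the last case step $a+1$ is down, so $\rho_{a+1}=\theta_a/5$.

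By (4), there is a polynomially bounded integer $H\ge3$ such that any two levels differ by at least $1/H$. Put

$$p:=10^5Hmq,\qquad D:=100mqp,\qquad M:=4HD.$$

The *window* of level $\lambda$ is $[\lambda M-D,\lambda M+D]$. The windows lie in $[0,26M]$, at distance at least $2D$ from one another and from both ends.

*Main variables.* For $1\le a\le m$ and $1\le j\le q$, introduce a variable $x_{aj}$ with variance $2pt_{aj}$, where

$$t_{aj}:=\lfloor\theta_a(M+4jp)/3\rfloor.$$

Its bound is $2+A_{aj}$ if step $a$ is up, and 3 if step $a$ is down. Assign to its $k$th lot the level $(2k-1)\theta_a/3$, as follows.

| Step $a$ | Lot 1 | Lot 2 | Lot 3 |
|---|---|---|---|
| up | $\theta_{a-1}$ | $\theta_a$ | $\rho_a$, present only if $A_{aj}=1$ |
| down | $\rho_a$ | $\theta_a$ | $\theta_{a-1}$ |

At price $p$, the $k$th lot has threshold $s=(2k-1)t_{aj}$. We call this its *nominal* threshold. For a lot of level $\lambda$,

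$$\lambda M\le\lambda(M+4jp)-5\le s\le\lambda(M+4jp)\le\lambda M+34qp\le9M.\tag{5}$$

*Cells.* We define four kinds of special cells.

1. **Link cells.** For $1\le a<m$ and each $j$, the variables $x_{aj}$ and $x_{a+1,j}$ each have one lot of level $\theta_a$. Let $\bar s$ be the average of their nominal thresholds. The cell $[\bar s-p,\bar s+p]$ holds these two lots. Their total variance is $4p\bar s$, so (2) holds.

2. **Sign cells.** For each $j$, write $t=t_{1j}$. The cell $[t-3p/2,\,t+p/2]$ holds the first lot of $x_{1j}$ and a new binary variable of variance $2p(t-p)>0$. Again (2) holds.

3. **Row cells.** For each up step $a$, take the cell with left end $\lfloor\rho_aM\rfloor-D/2$ and length
$$D+p\textstyle\sum_jA_{aj}+(-1)^{a-1}.$$
It holds the third lots of the $x_{aj}$ with $A_{aj}=1$. It also holds the first lot of a new variable $x_a^*$ with bound 2, whose variance $2Ds_a^*$ is defined by (2).

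4. **Pin cells.** For each up step $a$, the cell $[3s_a^*-D/2,\,3s_a^*+D/2]$ holds only the second lot of $x_a^*$. That lot has variance $6Ds_a^*$, so (2) holds.

To locate $s_a^*$, let $\bar s$ be the midpoint of the row cell, and let $s_j$ be the nominal thresholds of its main lots. Equation (2) gives

$$s_a^*=\bar s+\frac{p\sum_{j:A_{aj}=1}(\bar s-s_j)+(-1)^{a-1}\bar s}{D}.$$

Here $|\bar s-\rho_aM|\le qp$, $|\bar s-s_j|\le D$, and $\bar s/D\le36H\le p$. Hence $|s_a^*-\rho_aM|\le3qp$. In particular $s_a^*>0$.

The four kinds of cells therefore lie in the windows of $\theta_a$, $\theta_0$, $\rho_a$ and $3\rho_a$, respectively. Link or sign cells in the same window have length $2p$, and by (5) their centers are at least $4p-5$ apart. So the special cells are pairwise disjoint.

The remaining intervals of $[0,26M]$ are the *gap cells*. At most $mq$ lots are still unassigned, namely those of level $\theta_m$ and those of level $\rho_a$ for down steps $a$. Their windows contain no special cell. Put each such lot in the gap cell containing its nominal threshold, which is at distance at least $2D$ from both ends of that cell.

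Give every gap cell $[z,z']$ a new binary variable, with variance defined by (2). This variance is positive: if the cell holds any main lots, then $z'^2-z^2\ge4Dz'$, while those lots have total variance at most $2mqpz'$. We now have a cell decomposition. Let $F$ be the face of $EP_f$ defined by (3).

*The equations of $F$.* Put $y_j:=\pi_{1j}-p$. The link cells give $\pi_{aj}+\pi_{a+1,j}=2p$, which is equivalent to

$$\pi_{aj}=p+(-1)^{a-1}y_j.$$

The pin cells fix the price of each $x_a^*$ at $D$. The row cells then say exactly that $Ay=\mathbf 1$. Each sign or gap cell determines the price of its own binary variable. Thus $\pi\mapsto y$ is an affine bijection from the solutions of (3) onto the solutions of $Ay=\mathbf 1$. We claim that $\pi\in F$ if and only if $y\ge0$.

*Necessity.* Let $\pi\in F$ and $t=t_{1j}$. The lots in all cells up to and including sign cell $j$ have total price $t+p/2$ and total variance $(t+p/2)^2$. Remove the first lot of $x_{1j}$ from this set. Proposition 1 gives

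$$t+p/2-\pi_{1j}\le\sqrt{(t+p/2)^2-2pt}=t-p/2,$$

so $y_j\ge0$.

*Sufficiency.* Let $y\in P_A$. The main prices then lie in $[p-1,p+1]$. By (5), each main threshold differs from its nominal value by at most

$$9M/(p-1)\le7200Hmq\le p/10.$$

We check the hypothesis of Proposition 2 in each cell.

- In a pin cell, set aside its only lot.
- In a link cell, set aside either lot. The other has price at most $p+1$, and its threshold is within $p/10+3$ of the center.
- In a row cell, set aside the lot of $x_a^*$. The others have total price at most $2qp$. By (5), their thresholds are at least $14qp$ from both ends.
- In a gap cell, set aside the binary variable. The other lots have total price at most $2mqp$, and their thresholds are at least $2D-p$ from both ends.
- In sign cell $j$, set aside the binary variable. With $t=t_{1j}$ and $w=p+y_j$, the remaining threshold is $t-ty_j/w$. It is at least $t-p/10\ge(t-3p/2)+w/2$. Since $y_j\ge0$ and $t\ge w/2$, it is at most $t-y_j/2=(t+p/2)-w/2$.

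Hence $\pi\in F$, which proves the claim. If we list $x_{11},\dots,x_{1q}$ first, $F$ represents $P$.

*Size.* Main variances and the endpoints of row cells are integers, so $2Ds_a^*$ is an integer. Thus all cell endpoints are multiples of $1/(2D)$. Multiplying all variances by $4D^2$ makes them integers and scales $EP_f$ by $2D$. By (2), their sum is then at most $(52MD)^2$. □

**Remark 2.** Let $x^l\in X$ count the lots in the first $l$ cells. Consider the average of the origin and the points $(x^l,z_l)$. A facet of $\mathcal Q_f$ contains this average if and only if it contains all of those points. No bound is tight at both $0$ and $x^L=u$. So the facets of $\mathcal Q_f$ through this one point correspond bijectively to the vertices of $P$. By Theorem 1, the number three in Theorem 2 cannot be lowered.

Because the variances are small integers, we can eliminate them by copying variables. Let $h(x):=\|x\|_2$.

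**Theorem 3.** *For every nonempty rational polytope $P\subseteq\mathbb R^d$, one can construct in polynomial time bounds in $\{1,2,3\}^N$, rational affine maps $\phi:\mathbb R^d\to\mathbb R^N$ and $\psi:\mathbb R^d\to\mathbb R$, and a rational $\kappa>0$, such that the envelope of $h$ on the corresponding integer box satisfies*

$$\hat h(\phi(w))=\psi(w)+\kappa\max_{y\in P}wy\qquad\text{for all }w\in[-1,1]^d.\tag{6}$$

**Proof.** We first prove (6) for the function $f$ of Theorem 2. In the notation of Remark 2, put $v:=\sum_lx^l\ge\mathbf 1$ and $\zeta:=\sum_lz_l$. Then $F$ is the set of maximizers of $\pi v$ over $EP_f$, and the maximum is $\zeta$.

Pad $w$ with zeros, and let $\pi^*$ maximize $\pi w$ over $F$. By linear programming duality,

$$w=\nu_0v+\textstyle\sum_x\nu_xx,$$

where $\nu_x\ge0$ and the sum is over points $x\in X$ with $\pi^*x=f(x)$. By Carathéodory's theorem, we may take the vectors with nonzero coefficients to be linearly independent. Cramer's rule then gives $|\nu_0|\le n!\,3^n$.

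Let $\eta:=1/(n!\,3^n)$. Then $v+\eta w$ is a nonnegative combination of vectors that are all maximized over $EP_f$ at $\pi^*$. Hence

$$\max_{\pi\in EP_f}\pi(v+\eta w)=\zeta+\eta\Big(\tau\textstyle\sum_jw_j+\sigma\displaystyle\max_{y\in P}wy\Big).$$

Next, suppose $x\ge0$ and $\|x\|_1\le1$. In any nonnegative combination of nonzero points of $X$ that equals $x$, the coefficients sum to at most one. The remaining weight can be placed on the origin, so duality gives $\hat f(x)=\max\{\pi x:\pi\in EP_f\}$. Taking $x=(v+\eta w)/(2\|v\|_1)$ yields (6) for $\hat f$.

Now replace variable $i$ by $c_i$ copies, each with bound $u_i$ and unit variance. Let $C$ be the linear map that copies coordinates, and let $V$ average the copies of each variable. Since $h(Cx)=f(x)$, we have $\hat h(Cx)\le\hat f(x)$.

Conversely, take an integer point $x'$ of the new box. Choosing one copy of each variable uniformly at random gives a random $\xi\in X$ with mean $Vx'$. Therefore

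$$\hat f(Vx')\le\mathbb Ef(\xi)\le\sqrt{\mathbb Ef(\xi)^2}=h(x').$$

Since $\hat f\circ V$ is convex, it is at most $\hat h$. As $VC$ is the identity, $\hat h(Cx)=\hat f(x)$. □

For binary variables, the greedy formula [4,9] evaluates the envelope to polynomially many bits in NC. It also shows that the envelope has at most $\binom N2+1$ affine pieces along any segment. Neither property survives with bounds at most three, the first assuming $\mathrm{NC}\ne\mathrm P$.

**Corollary 1.** *Consider the Euclidean norm on integer boxes with bounds in $\{1,2,3\}^N$.*

*(i) Testing whether a rational point belongs to $\mathcal Q_h$ is P-hard under NC reductions. So is evaluating $\hat h$ to polynomially many bits.*

*(ii) There is a constant $\alpha>0$ such that, for infinitely many $N$ and suitable bounds, $\hat h$ has at least $2^{N^\alpha}$ affine pieces along some segment.*

**Proof.** (i) We start from the circuit value problem, in the usual way for linear programs [8]. Fix the inputs. Write $y=1-y'$ for a NOT gate and $\max\{0,y'+y''-1\}\le y\le\min\{y',y''\}$ for an AND gate. The resulting polytope is a single point, the vector of gate values.

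If $w$ selects the output gate, then $\hat h(\phi(w))$ equals $\psi(w)$ or $\psi(w)+\kappa$, according to the output. Membership of $(\phi(w),\psi(w)+\kappa/2)$ distinguishes the two cases, and $\kappa$ has polynomial encoding length. The construction takes a constant number of rounds of sorting and of integer sums, products, powers and divisions. All of these are in NC.

(ii) The $d$-dimensional Klee–Minty cube has a rational description of size polynomial in $d$ and a planar projection with $2^d$ vertices [10]. Its support function therefore has $2^d$ linear pieces on some plane through the origin. One side of a small square around the origin in that plane meets at least $2^{d-2}$ of them. Apply (6), noting that $d\le N\le d^{O(1)}$. □

## 5. General integer optimization

With a common bound $U$, the method of Remark 1 sorts $nU$ lots. Sahraei and Gastpar [16] use a similar sweep for a class of shortest vector problems. We show that the dependence on $U$ is essentially optimal under the Strong Exponential Time Hypothesis (SETH) [11]. SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$.

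The encoding by residues follows Lagarias' hardness proof for simultaneous Diophantine approximation [13]; see Martin [14] for the Euclidean version of that problem. Ari and Hildebrand [1] prove NP-hardness of linear optimization over the integer points of a ball, where the norm is a constraint rather than part of the objective.

**Theorem 4.** *Given a rational vector $\pi$ and an integer $U$ in binary, deciding whether $\pi x\le\|x\|_2$ for all $x\in\{0,\dots,U\}^n$ is coNP-complete. Under SETH, for no $\delta>0$ can this be decided in time $U^{1-\delta}$ times a polynomial in the input length.*

**Proof.** A violating point certifies a negative answer, so the problem is in coNP. For hardness, take a $k$-CNF formula, $k\ge3$, with $N$ variables and $C\ge1$ distinct, non-tautological clauses.

*Encoding assignments.* Split the variables into $G\ge k$ groups of size at most $\lceil N/G\rceil$. Choose $q\ge\max\{2^{\lceil N/G\rceil},4^{k+1}C\}$ so that $(q,2q]$ contains $G$ primes. Assign one prime to each group, and map its residues onto the assignments of that group. Let $B$ be the product of the primes. Every integer now encodes an assignment, and any $B$ consecutive integers encode all assignments.

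Write $\langle y\rangle$ for the distance from $y$ to the nearest integer. For each clause, choose $k$ groups covering its variables, and let $Q$ be the product of their primes. For each residue $r$ modulo $Q$ that falsifies the clause, form

$$\sum_{j=0}^{Q-1}\Big\langle\frac{j(s-r)}Q+\frac12\Big\rangle^2=\frac Q{12}+\frac Q{6e^2},\qquad s\in\mathbb Z,$$

where $e$ is the additive order of $s-r$ modulo $Q$. The identity holds because the average of $(j/e-1/2)^2$ over $0\le j<e$ is $1/12+1/(6e^2)$. Write the sum of all these expressions as

$$\Phi(s)=\sum_{i=1}^m\langle a_is+b_i\rangle^2,\qquad 0\le a_i\le1-1/B,\quad0\le b_i<1,$$

where $q^k\le m\le C(2q)^{2k}$.

If $s$ falsifies a clause, then some $e$ equals 1, and $\Phi(s)\ge m/12+q^k/6$. Otherwise every $e$ exceeds $q$. For each clause there are at most $2^k$ values of $e$, and each arises from at most $e$ residues. In that case

$$\Phi(s)\le\frac m{12}+\frac{C(2q)^k2^k}{6q}\le\frac m{12}+\frac{q^k}{24}.$$

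Put $R_0:=(m+q^k)/12$. Then $\Phi(s)\le R_0-2$ if $s$ satisfies the formula, and $\Phi(s)\ge R_0+2$ if it does not.

*The instance.* Let $W:=100m^3$ and $U:=WB$. Let $\beta\in[0,1]^{2W+m}$ consist of $W$ entries equal to $1$, then $W$ entries equal to $1/U$, and then the entries $a_i+b_i/U$. By bisection, find a rational $\Omega>0$ such that

$$R:=U^2(\|\beta\|_2^2-\Omega^2)\in[R_0-1,R_0+1].$$

Note that $0<R\le m$. Set $\pi:=\beta/\Omega$. We have the identity

$$\|x-s\beta\|_2^2-R(s/U)^2=\|x\|_2^2-2s\,\beta x+\Omega^2s^2.$$

So $\pi x>\|x\|_2$ if and only if, for some real $s>0$,

$$\|x-s\beta\|_2^2<R\tau^2,\qquad\text{where }\tau:=s/U.\tag{7}$$

Suppose the formula is satisfiable. Choose a satisfying integer $s\in(U-B,U]$, so that $1-1/W<\tau\le1$. Round $s\beta$ to a nearest integer point $x$, which lies in the box. Since $\langle\cdot\rangle^2$ is 1-Lipschitz,

$$\|x-s\beta\|_2^2\le\Phi(s)+\frac{m+1}W\le R-1+\frac{m+1}W<R-\frac{2m}W\le R\tau^2.$$

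Conversely, suppose (7) holds for a point $x$ of the box, and put $\varepsilon:=1/(10m)$. Each of the first two blocks has a coordinate with $|x_i-s\beta_i|<\varepsilon\tau$. The first block gives an integer $s'\le U$ with $|s'-s|<\varepsilon\tau$, whence $\tau<1.1$. The second gives an integer within $\varepsilon\tau$ of $\tau$, which must be 1. Therefore

$$\Phi(s')\le\|x-s\beta\|_2^2+m\big(|s'-s|+|\tau-1|\big)<R\tau^2+2.2m\varepsilon<R+1\le R_0+2,$$

and $s'$ encodes a satisfying assignment.

*Running times.* With $k=3$, $G=N$ and $q$ polynomial in $N$, the reduction is polynomial. This proves coNP-hardness.

For the second claim, fix $k$ and $G$, and take $q=2^{\lceil N/G\rceil}$, which is admissible for large $N$. The construction time and the input length are $2^{O(kN/G)}$, and $U\le2^{N+O(kN/G)}$. By choosing $G$ large, an algorithm of the stated speed would solve $k$-SAT in time $O(2^{(1-\delta/2)N})$ for every $k$. □

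## 6. Final remarks

The valid inequalities through the origin form a polymatroid for binary variables and the image of a polymatroid intersection for bounds at most two. For bounds at most three, every rational polytope can occur as a face. Any explicit list of the facets for general integer variables must therefore account for the vertices of all rational polytopes. This does not prevent approximate separation by the ellipsoid method when the bounds are small.

Our construction mixes the bounds 1, 2 and 3, and we have not proved Theorems 2 and 3 for the box $\{0,1,2,3\}^n$ itself. For unit variances we obtain the identity (6), but not an isomorphism of faces. We also leave open whether separation for the mean-risk function is P-hard when all bounds are at most two.

## References

[1] C. Ari, R. Hildebrand, Integer maximization over $\ell_p$ balls: Hardness and exact algorithms, arXiv:2609.15114.

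[2] A. Atamtürk, A. Gómez, Submodularity in conic quadratic mixed 0–1 optimization, Operations Research 68 (2020) 609–630.

[3] A. Atamtürk, H. Jeon, Lifted polymatroid inequalities for mean-risk optimization with indicator variables, Journal of Global Optimization 73 (2019) 677–699.

[4] A. Atamtürk, V. Narayanan, Polymatroids and mean-risk minimization in discrete optimization, Operations Research Letters 36 (2008) 618–622.

[5] F. Bach, Submodular functions: From discrete to continuous domains, Mathematical Programming 175 (2019) 419–459.

[6] A. Baker, Transcendental Number Theory, Cambridge University Press, 1975.

[7] J.A. De Loera, S. Onn, All linear and integer programs are slim 3-way transportation programs, SIAM Journal on Optimization 17 (2006) 806–821.

[8] D. Dobkin, R.J. Lipton, S. Reiss, Linear programming is log-space hard for P, Information Processing Letters 8 (1979) 96–97.

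[9] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[10] B. Gärtner, C. Helbling, Y. Ota, T. Takahashi, Large shadows from sparse inequalities, arXiv:1308.2495.

[11] R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, Journal of Computer and System Sciences 62 (2001) 367–375.

[12] F. Kılınç-Karzan, S. Küçükyavuz, D. Lee, S. Shafieezadeh-Abadeh, Conic mixed-binary sets: Convex hull characterizations and applications, arXiv:2012.14698.

[13] J.C. Lagarias, The computational complexity of simultaneous Diophantine approximation problems, SIAM Journal on Computing 14 (1985) 196–209.

[14] D.E. Martin, Reductions between short vector problems and simultaneous approximation, arXiv:2003.12173.

[15] D. Průša, T. Werner, Solving LP relaxations of some NP-hard problems is as hard as solving any linear program, SIAM Journal on Optimization 29 (2019) 1745–1771.

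[16] S. Sahraei, M. Gastpar, Polynomially solvable instances of the shortest and closest vector problems with applications to compute-and-forward, arXiv:1512.06667.

[17] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[18] Z.-J.M. Shen, C. Coullard, M.S. Daskin, A joint location-inventory model, Transportation Science 37 (2003) 40–55.

[19] Q. Yu, S. Küçükyavuz, Convexification of classes of mixed-integer sets with $L^\natural$-convexity, arXiv:2511.19754.
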